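\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Response-Free Convergence Rates of the Data Augmentation Algorithm
for Bayesian Multivariate Regression with Heavy-Tailed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
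Let $\pi$ be the posterior density in a multivariate linear regression with
normal scale mixture errors and a default improper prior.
\citet{qh2015} proved that the data augmentation algorithm for $\pi$ is
geometrically ergodic when the mixing density vanishes quickly enough at the
origin. Their proof gives a rate that does not depend on the data, but for
Student's $t$ errors and the standard prior it requires more than $n-p+2$
degrees of freedom. For every design matrix, and every mixing density that is
polynomial near the origin, we determine exactly when one geometric rate is
valid for all responses that yield a proper posterior, however extreme their
outliers. The criterion consists of an arithmetic condition and a rank
condition on the design. For $d$-variate $t$ errors, the standard prior and a
design in general position, it holds for all but finitely many degrees of
freedom $\nu\ge\min\{p,d\}$, whatever the sample size.
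\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that the $d$-dimensional responses $Y_1,\dots,Y_n$ satisfy
\[
Y_i=\beta^Tx_i+\Sigma^{1/2}\varepsilon_i ,
\]
with known covariates $x_i\in\mathbb{R}^p$, $p\ge1$. The parameter
$\theta=(\beta,\Sigma)$ consists of a $p\times d$ matrix and a $d\times d$
positive definite matrix. The errors are independent, and each is
$\mathrm{N}_d(0,I_d/u)$ given a precision $u$ drawn from a \emph{mixing density}
$h$ on $(0,\infty)$. The choice $h=\mathrm{Gamma}(\nu/2,\nu/2)$ gives Student's
$t$ errors with $\nu$ degrees of freedom. Stack the $x_i^T$ into an $n\times p$
matrix $X$ and the observed responses $y_i^T$ into an $n\times d$ matrix $y$,
and put $\Lambda=(X:y)$.

The prior density is $|\Sigma|^{-a}$, and the standard choice is $a=(d+1)/2$.
Set
\[
q=n-p+2a-d-1 .
\]
The posterior can be proper only if $\rank\Lambda=p+d$ and $q>d-1$
\citep{hjkq2018}. We therefore always assume that $\rank X=p$, $n\ge p+d$ and
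$q>d-1$. For a given $X$, let $\Y$ be the set of $y$ for which
$\rank\Lambda=p+d$ and the posterior, $\pi(\theta)$, is proper.

To describe the data augmentation (DA) algorithm \citep{liu1996}, write
\[
r_i(\theta)=(y_i-\beta^Tx_i)^T\Sigma^{-1}(y_i-\beta^Tx_i),
\qquad V(\theta)=\sum_{i=1}^n r_i(\theta).
\]
As in \citet{qh2015} (henceforth Q\&H), \emph{condition $\mathcal{M}$} means that
$\int_0^\infty u^{d/2}h(u)\,du<\infty$. Under this condition
$\psi(u;r)\propto u^{d/2}e^{-ru/2}h(u)$ is a density for each $r\ge0$. The
algorithm moves from $\theta_m$ to $\theta_{m+1}$ as follows. (The Appendix
specifies the two matrix distributions.)

\medskip\hrule\medskip
\noindent One iteration of the DA algorithm:
\begin{enumerate}
\item Generate independent $z_i\sim\psi(\cdot\,;r_i(\theta_m))$. Set
$Z=\diag(z)$, $\Omega=(X^TZX)^{-1}$ and $\mu=\Omega X^TZy$.
\item Generate
$\Sigma_{m+1}\sim\mathrm{IW}_d\big(q,(y^TZy-\mu^T\Omega^{-1}\mu)^{-1}\big)$.
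\item Generate $\beta_{m+1}\sim\mathrm{N}_{p,d}(\mu,\Omega,\Sigma_{m+1})$.
\end{enumerate}
\hrule\medskip

Let $k^m$ be the $m$-step transition density. The chain is
\emph{geometrically ergodic} with rate $\rho<1$ if, for some finite function
$M$,
\begin{equation}
\label{eq:ge}
\int\big|k^m(\theta'\mid\theta)-\pi(\theta')\big|\,d\theta'\le M(\theta)\rho^m
\qquad\text{for all $\theta$ and all $m\ge1$.}
\end{equation}
The density $h$ is \emph{polynomial near the origin} with power $c>-1$ if
$h(u)/u^c$ has a finite positive limit as $u\to0$. Under condition
$\mathcal{M}$, Q\&H proved \eqref{eq:ge} when $h$ is zero near the origin,
faster than polynomial there, or polynomial with power $c>q/2$. This extended
\citet{rh2010} and was published in \citet{hjkq2018}. Only the polynomial case,
which is that of heavy-tailed errors, carries a restriction.

That restriction has since been relaxed in special cases.
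\citet[Proposition 5.1]{hamura2024} treats $t$ errors with $\nu+d>2$ and the
standard prior, under an inequality involving $X$ and $y$. Trace-class
properties are known for lighter tails \citep{qh2018} and for collapsed and
parameter expanded versions of the $t$ sampler \citep{hamura2026}. See also
\citet{lqj2022} for incomplete data, and \citet{ch2026} for proper priors and a
recent account of the literature.

These results concern one data set at a time. Heavy-tailed errors, however, are
used because the responses may contain arbitrarily bad outliers, and geometric
ergodicity for each $y$ does not prevent such outliers from driving $\rho$ to
one. The drift and minorization constants of Q\&H do not involve the data, so
this cannot happen when $c>q/2$. We know of no earlier result that settles the
question for $c\le q/2$. We settle it for every $c$ and every design.

Define
\[
\tau=2c+d+2,\qquad \gamma=q/\tau .
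\]
We show in Section~\ref{sec:proof} that $\Y$ is empty if $n-p\le\gamma d$, and
contains almost every $y$ otherwise. The inequality $n-p>\gamma d$ is automatic
when $a\le(d+1)/2$. A row of $X$ has \emph{leverage one} if deleting it lowers
the rank. For $j\ge1$, let $w_j$ be the smallest number of rows, none of
leverage one, whose deletion lowers the rank of $X$ by at least $j$. Put
$w_j=\infty$ if there is no such set of rows. Note that $w_1\ge2$ and
$w_{j+1}\ge w_j+1$. Our conditions are:
\begin{enumerate}
\item[$(C1)$] none of $\gamma,2\gamma,\dots,d\gamma$ is an integer;
\item[$(C2)$] $w_{k+l-d}>\lfloor\gamma k\rfloor+\lfloor\gamma l\rfloor$ for all
$k,l\in\{1,\dots,d\}$ with $k+l>d$.
\end{enumerate}
Finally, let $\kappa(y)$ be the ratio of the largest to the smallest absolute
value among the nonzero minors of $\Lambda$ of order $p+d$.

\begin{theorem}
\label{thm:main}
Suppose that $h$ satisfies condition $\mathcal{M}$ and is polynomial near the
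origin with power $c>-1$, and that $n-p>\gamma d$. For each design $X$, the
following are equivalent.
\begin{enumerate}
\item[(i)] There is a single $\rho<1$ such that, for every $y\in\Y$,
\eqref{eq:ge} holds with some finite $M$.
\item[(ii)] There are $\rho<1$ and $C<\infty$ such that, for every $y\in\Y$,
\eqref{eq:ge} holds with
\[
M(\theta)=C\,\kappa(y)\,\{1+V(\theta)\}^{1/2}.
\]
\item[(iii)] Either $\gamma<1$, or both $(C1)$ and $(C2)$ hold.
\end{enumerate}
Moreover, a single $\rho<1$ serves all $n\times p$ designs and all their
responses $y\in\Y$ if and only if $\gamma<1$. In that case one can take
$M=C(1+V)^{1/2}$, with $C$ free of $X$ and $y$.
\end{theorem}

\begin{remark}
The condition $\gamma<1$ reads $c>(q-d-2)/2$. Thus the exact threshold for a
rate free of both $X$ and $y$ lies $(d+2)/2$ below the threshold of Q\&H. For a
fixed design, (iii) allows far heavier tails, and by (ii) the responses affect
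the burn-in only through $\log\kappa(y)$ and $\log(1+V)$. When (iii) fails, it
is only uniformity that is lost (Remark~\ref{rem:fixed}). The constants come
from a compactness argument, and we make no claim about their dependence on
$n$.
\end{remark}

\begin{remark}
Take $t_\nu$ errors and $a=(d+1)/2$, so that $\gamma=(n-p)/(\nu+d)$. Q\&H
require $\nu>n-p+2$. Suppose that any $p$ rows of $X$ are linearly independent.
Then $w_j=n-p+j$ for $j\le p$, and $w_j=\infty$ for $j>p$. If
$\nu\ge\min\{p,d\}$, then $\gamma(d+j)\le n-p$ for $j\le\min\{p,d\}$, so $(C2)$
holds. Condition $(C1)$ excludes only finitely many $\nu$. For $d=1$ and
$\nu\ge1$, a response-free rate exists exactly when $(n-p)/(\nu+1)$ is not an
integer. With $t_4$ errors, for instance, it exists if and only if $n-p$ is not
a multiple of $5$.
\end{remark}

\begin{remark}
Informally, the posterior can discount up to $\gamma k$ outliers lying in a
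$k$-dimensional subspace. Condition $(C1)$ rules out a tie between discounting
and accommodating them, and $(C2)$ rules out two distant fits that discount
different observations. Related subspace counts govern the existence and
breakdown of $t$ M-estimators \citep{kt1991,dt2005}, and the quantity $w_1$ is
familiar from breakdown theory for fixed designs \citep{mm1999}. Apart from the
treatment of leverage one, the $w_j$ are the generalized Hamming weights
\citep{wei1991} of the column space of $X$.
\end{remark}

\section{Proof of the main result}
\label{sec:proof}

The algorithm is the two-block Gibbs sampler for the joint density
\[
\pi(\theta,z)\propto|\Sigma|^{-n/2-a}\prod_{i=1}^n z_i^{d/2}e^{-z_ir_i(\theta)/2}h(z_i).
\]
Integrating over $\beta$ and then $\Sigma$ gives
\begin{equation}
\label{eq:Gamma}
\int|\Sigma|^{-n/2-a}e^{-\sum_iz_ir_i(\theta)/2}\,d\theta
\;\propto\;\Gamma(z):=|X^TZX|^{(q-d)/2}\,|\Lambda^TZ\Lambda|^{-q/2}.
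\end{equation}
Since $\Gamma$ is homogeneous of degree $-(p+q)d/2$, a moment generating
function calculation shows that
\begin{equation}
\label{eq:chi}
\textstyle\sum_iz_ir_i(\theta)\sim\chi^2_{(p+q)d}\quad\text{under }\pi(\theta\mid z).
\end{equation}

Rescaling $h$ only rescales $\Sigma$, so we may assume that $h(u)/u^c$ is bounded
above and away from zero on $(0,1)$. Unless stated otherwise, $C$ is a finite
constant that depends only on $n,p,d,a,h$ and may change from line to line. The
symbol $\asymp$ means equality up to such factors. Let $h_0(u)\propto u^c$ on
$(0,1)$, and use the subscript $0$ for the model with mixing density $h_0$. By
condition $\mathcal{M}$,
\begin{equation}
\label{eq:phi}
\int_1^\infty u^{d/2}e^{-ru/2}h(u)\,du\le Ce^{-r/2},\qquad
\int_0^1u^{d/2}e^{-ru/2}h(u)\,du\asymp(1+r)^{-\tau/2}.
\end{equation}
The likelihoods under $h$ and $h_0$ are therefore comparable. In particular, the
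two models have the same set $\Y$, and
\begin{equation}
\label{eq:compare}
\pi(\theta)\asymp\pi_0(\theta),\qquad \pi(\theta,z)\ge C^{-1}\pi_0(\theta,z).
\end{equation}

Under $\pi_0$, the variables $s_i=-\log z_i$ have density proportional to
$e^{-U(s)}$ on $[0,\infty)^n$, where
\[
U(s)=\frac{\tau}{2}\Big\{\sum_is_i+\gamma\log|\Lambda^TZ\Lambda|
-(\gamma-\alpha)\log|X^TZX|\Big\},\qquad \alpha=\frac d\tau<1 .
\]
Here and below, $Z=\diag(e^{-s})$. If $H$ and $P$ are the orthogonal projections
onto $\col(Z^{1/2}X)$ and $\col(Z^{1/2}\Lambda)$, then
$\partial_iU=\frac\tau2\{1-\gamma(P_{ii}-H_{ii})-\alpha H_{ii}\}$. As
$0\le H_{ii}\le P_{ii}\le1$,
\begin{equation}
\label{eq:grad}
\tfrac\tau2\,(1-\max\{\gamma,\alpha\})\le\partial_iU\le\tfrac\tau2 .
\end{equation}
Let $\|\cdot\|$ be the maximum norm. Then $U$ is Lipschitz with constant
$L=n\max\{\tau,q\}/2$, whatever the data. For a proper posterior, define
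\[
\lambda=\inf_g\frac{\E_0|\nabla g(s)|^2}{\Var_0\, g(s)},\qquad
W=\int_{[0,\infty)^n}e^{U(0)-U(s)}\,ds ,
\]
where $g$ ranges over the non-constant bounded Lipschitz functions on
$[0,\infty)^n$. Our first step reduces the problem to the Poincar\'e constant
$\lambda$. In the next two results, $\D$ is any family of data sets $(X,y)$ of
the given dimensions with proper posteriors.

\begin{proposition}
\label{prop:gap}
If \eqref{eq:ge} holds throughout $\D$ with a single $\rho<1$, then
$\inf_\D\lambda>0$. Conversely, if $\inf_\D\lambda>0$, then there are $\rho<1$ and
$C<\infty$ such that \eqref{eq:ge} holds throughout $\D$ with
$M=CW^\eta(1+V)^{1/2}$, where $\eta=1/\max\{n\tau,q\}$.
\end{proposition}

\begin{proof}
For a random pair $(\theta,\zeta)$, set
\[
\gap(\theta,\zeta)=\inf_g\frac{\E\Var\{g(\theta)\mid\zeta\}}{\Var g(\theta)} ,
\]
the infimum being over non-constant square integrable (equivalently, bounded)
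$g$. This is one minus the squared maximal correlation, so it is symmetric in
$\theta$ and $\zeta$. Write $\gap$ and $\gap_0$ for its values under
$\pi(\theta,z)$ and $\pi_0(\theta,z)$. On the mean zero functions in $L^2(\pi)$,
the DA operator $K$ is self-adjoint and positive, with norm $1-\gap$
\citep{lwk1994}.

\medskip\noindent\textbf{Part I: Comparison.} We show that
\begin{equation}
\label{eq:gaplambda}
C^{-1}\min\{\lambda,1\}\le\gap\le C\lambda .
\end{equation}
We have $\E\Var(g\mid\zeta)=\inf_f\E\{g(\theta)-f(\zeta)\}^2$ and
$\Var g=\inf_{t\in\mathbb{R}}\E(g-t)^2$. Both expressions are monotone in the
underlying measure, so \eqref{eq:compare} gives $\gap\ge C^{-1}\gap_0$.

For the reverse inequality, let $(\theta,z)\sim\pi$, and form $\tilde z$ by
replacing each $z_i\ge1$ with an independent uniform variable on $(1/2,1)$. By
\eqref{eq:phi}, the density of $\tilde z_i$ given $\theta$ is
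$\asymp\psi_0(\cdot\,;r_i)$. Hence the density of $(\theta,\tilde z)$ is
$\asymp\pi_0$. Since $\tilde z$ and $\theta$ are conditionally independent given
$z$, we get $\gap\le\gap(\theta,\tilde z)\le C\gap_0$. It is thus enough to prove
\eqref{eq:gaplambda} under $\pi_0$.

Let $g(\theta)$ be bounded and put $\bar g(s)=\E_0(g\mid s)$. Then
$\partial_i\bar g=\Cov_0(g,z_ir_i/2\mid s)$, so
$|\nabla\bar g|^2\le C\Var_0(g\mid s)$ by \eqref{eq:chi}. If $\lambda>0$, it
follows that
\[
\Var_0g=\E_0\Var_0(g\mid s)+\Var_0\bar g\le(1+C/\lambda)\,\E_0\Var_0(g\mid s),
\]
which is the lower bound.

Given $\theta$, the $s_i$ are independent, with log-concave densities
proportional to $\exp(-\tau s_i/2-r_ie^{-s_i}/2)$ on $(0,\infty)$. By
\eqref{eq:phi}, the density of $s_i-\log(1+r_i)$ at $t$ is at most
$C\exp(-\tau t/2-e^{-t}/2)$, so $\Var_0(s_i\mid\theta)\le C$. A real log-concave
variable $\xi$ satisfies $\Var g(\xi)\le12\Var(\xi)\,\E g'(\xi)^2$
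\citep{bobkov1999}. Tensorization gives
$\Var_0\{g(s)\mid\theta\}\le C\,\E_0(|\nabla g|^2\mid\theta)$. Taking
expectations and using the symmetry of the gap, we obtain $\gap_0\le C\lambda$.

\medskip\noindent\textbf{Part II: From a rate to a gap.} This step is standard
\citep[see][]{rt2001}. Suppose that \eqref{eq:ge} holds. Let $g$ be bounded, have
mean zero, and vanish outside a set on which $M$ is bounded. Then
$\langle g,K^mg\rangle=O(\rho^m)$, so the spectral measure of $g$ is carried by
$[0,\rho]$. Such functions are dense among those with mean zero, so
$\gap\ge1-\rho$. Now apply \eqref{eq:gaplambda}.

\medskip\noindent\textbf{Part III: From a gap to a rate.} Suppose that
$\inf_\D\lambda>0$. By \eqref{eq:gaplambda}, there is $\rho_1\in(0,1)$ with
$1-\gap\le\rho_1$ on $\D$. Let $\sigma\ge1$ be the first iteration whose latent
vector lies in $(0,1)^n$. By \eqref{eq:phi}, each iteration has this property
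with conditional probability at least some $\epsilon>0$, free of the data and
the state.

The function $\Gamma$ is decreasing in each $z_i$ by \eqref{eq:Gamma}. So, for
$z\in(0,1)^n$,
\[
C\pi(z)\ge\pi_0(z)=\frac{\Gamma(z)}{W\,\Gamma(1,\dots,1)}\prod_iz_i^{\tau/2-1}
\ge\frac1W\prod_iz_i^{\tau/2-1},
\]
whereas $\pi(z\mid\theta)\le C\{1+V(\theta)\}^{n\tau/2}\prod_iz_i^{\tau/2-1}$.
Therefore, given $\sigma=j$ and $\theta_{j-1}$, the density of $\theta_j$ with
respect to $\pi$ is at most $D_j=CW\{1+V(\theta_{j-1})\}^{n\tau/2}$. After
$m-j$ further steps, the $L^1$ distance to $\pi$ is at most
\[
\min\{2,D_j\rho_1^{m-j}\}\le2(D_j\rho_1^{m-j})^\eta
\le CW^\eta\{1+V(\theta_{j-1})\}^{1/2}\rho_1^{\eta(m-j)} .
\]
By \eqref{eq:chi}, $\E(V^{1/2}\mid z)\le C\sum_iz_i^{-1/2}$. Since $\tau>1$, we
also have $\E(z_i^{-1/2}\mid\theta)\le C(1+r_i)^{1/2}$. Hence
$K(1+V)^{1/2}\le C_1(1+V)^{1/2}$, with $C_1\ge1$ free of the data. Splitting
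according to the value of $\sigma$, we find for each integer $0\le t\le m$ that
the left side of \eqref{eq:ge} is at most
\[
2(1-\epsilon)^t+CW^\eta\{1+V(\theta)\}^{1/2}\,t\,C_1^t\,\rho_1^{\eta(m-t)} .
\]
Take $t=\lfloor\delta m\rfloor$, where $\delta\in(0,1)$ satisfies
$(2C_1)^\delta\rho_1^{\eta(1-\delta)}<1$. The result follows, because
$W\ge(2/\tau)^n$ by \eqref{eq:grad}.
\end{proof}

We next describe how $\lambda$ can become small. Call $s\in[0,\infty)^n$
\emph{$(R,b)$-stable} if $U(s')\ge U(s)-b$ for all $s'\in[0,\infty)^n$ with
$\|s'-s\|\le R$.

\begin{proposition}
\label{prop:stable}
We have $\inf_\D\lambda=0$ if and only if there is $b>0$ such that, for every
$R>0$, some data set in $\D$ has two $(R,b)$-stable points more than $2R$ apart.
\end{proposition}

\begin{proof}
\textbf{Part I: Two stable points.} Suppose that such a $b$ exists, and take
$R=k^2+1$ for a large integer $k$. Balls of radius $R$ about the two stable
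points are disjoint, so one of them, centered at $s$ say, has probability at most
$1/2$. Let $v(t)$ be the probability of the ball of radius $t$ about $s$.
Stability and the Lipschitz property give $v(R)/v(1)\le(2R)^ne^{b+L}$, which is
less than $2^k$ for large $k$. Hence $v(t+k)\le2v(t)$ for some
$t\in\{1,1+k,\dots,R-k\}$. The function
\[
g(s')=\min\{1,(t+k-\|s'-s\|)_+/k\}
\]
satisfies $\E_0|\nabla g|^2\le v(t)/k^2$ and $\Var_0g\ge\E_0g^2/2\ge v(t)/2$. Thus
$\lambda\le2/k^2$.

\medskip\noindent\textbf{Part II: Descent paths.} Now suppose that no such $b$
exists, and put $b=L+1$. There is an $R$ such that, for each data set in $\D$,
any two $(R,b)$-stable points are within $2R$ of each other. We use a canonical
path argument in the spirit of \citet{ds1991}. Constants in this part depend
only on $n$, $L$ and $R$.

If a lattice point $x\in\{0,1,\dots\}^n$ is not stable, then some $s'$ within
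distance $R$ has $U(s')<U(x)-L-1$. Rounding $s'$ down gives a lattice point $Tx$
with
\[
\|Tx-x\|\le R+1,\qquad U(Tx)\le U(x)-1 .
\]
As $U$ is Lipschitz and $e^{-U}$ is integrable, $U$ is bounded below. So the path
$x,Tx,T^2x,\dots$ reaches a stable point after a finite number $j(x)$ of steps.
Fix a stable lattice point $x_*$.

Let $g$ be bounded and Lipschitz. Write $g_x$ for its Lebesgue average over
$x+[0,1]^n$, and $G_x$ for the Lebesgue integral of $|\nabla g|^2$ over the box
$\{s\in[0,\infty)^n:\|s-x\|\le2R+2\}$. The Poincar\'e inequality on this box
gives
\[
\int_{x+[0,1]^n}(g-g_x)^2\,ds\le CG_x,\qquad
(g_x-g_{x'})^2\le CG_x\quad\text{if }\|x-x'\|\le2R+1 .
\]
Follow the path from $x$ and then take one step to $x_*$. By the Cauchy--Schwarz
inequality, $(g_x-g_{x_*})^2\le C\sum_{j=0}^{j(x)}e^{j/2}G_{T^jx}$. Also,
$e^{-U(x)}\le e^{-j}e^{-U(T^jx)}$, and at most $\{2j(R+1)+1\}^n$ points $x$ share
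a given value of $T^jx$. Therefore
\[
\int(g-g_{x_*})^2e^{-U}
\le C\sum_xe^{-U(x)}G_x\sum_{j\ge0}e^{-j/2}\{2j(R+1)+1\}^n
\le C\int|\nabla g|^2e^{-U}.
\]
The last step uses that the boxes have bounded overlap and that $U$ varies by a
bounded amount on each of them. Hence $\inf_\D\lambda>0$.
\end{proof}

Stable points can be analyzed by linear algebra. As in the propriety arguments of
\citet{fs1999}, the basic tool is the Cauchy--Binet formula. For
$I\subset\{1,\dots,n\}$, let $\one_I$ be its indicator vector, and let $A_I$
consist of the rows of a matrix $A$ indexed by $I$. If $F\subset\mathbb{R}^n$ is a
subspace and the columns of $A$ are an orthonormal basis of it, define
\[
\rk_F(I)=\rank A_I,\qquad \nul_F(I)=\dim F-\rk_F(I^c),\qquad
\ell_F(u)=\log|A^T\diag(e^{-u})A| .
\]
Thus $\nul_F(I)$ is the dimension of the space of vectors in $F$ that vanish off
$I$. For subspaces $E\subset F$ of dimensions $p$ and $p+d$, put
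\begin{align*}
\Psi_{E,F}(u)&=\textstyle\sum_iu_i+\gamma\ell_F(u)-(\gamma-\alpha)\ell_E(u),\\
\Delta^+(I)&=|I|-\gamma\{\nul_F(I)-\nul_E(I)\}-\alpha\nul_E(I),\\
\Delta^-(I)&=\gamma\{\rk_F(I)-\rk_E(I)\}+\alpha\rk_E(I)-|I| .
\end{align*}
The pairs $(E,F)$ form a compact space, and $\Psi_{E,F}(u)$ is jointly continuous
in $(E,F,u)$. With $E_s=\col(Z^{1/2}X)$ and $F_s=\col(Z^{1/2}\Lambda)$, we have
\begin{equation}
\label{eq:increment}
U(s+u)-U(s)=\tfrac\tau2\,\Psi_{E_s,F_s}(u).
\end{equation}

\begin{lemma}
\label{lem:slopes}
For fixed $(E,F)$, uniformly in $u\in\mathbb{R}^n$,
\[
\Psi_{E,F}(u)=\int_0^\infty\big[\Delta^+(\{i:u_i>t\})+\Delta^-(\{i:u_i<-t\})\big]\,dt+O(1).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\ell_F(u)=-\min_S\sum_{i\in S}u_i+O(1)$, where $S$
ranges over the row bases of $A$. For each such $S$,
\begin{align*}
\sum_{i\in S}u_i&=\int_0^\infty\big[|S\cap\{u>t\}|-|S\cap\{u<-t\}|\big]\,dt\\
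&\ge\int_0^\infty\big[\nul_F(\{u>t\})-\rk_F(\{u<-t\})\big]\,dt .
\end{align*}
Equality holds for the basis chosen greedily in increasing order of $u_i$. The
same argument applies to $E$.
\end{proof}

Say that $(E,F)$ is \emph{balanced for} $O\subset\{1,\dots,n\}$ if
$\Delta^+(I)\ge0$ for all $I$, and $\Delta^-(I)\ge0$ for all $I\subset O$. By
Lemma~\ref{lem:slopes},
\begin{equation}
\label{eq:balanced}
(E,F)\text{ is balanced for }O
\iff\inf\{\Psi_{E,F}(u):u_i\ge0\text{ for all }i\notin O\}>-\infty .
\end{equation}

The lemma also shows that the posterior is proper if and only if the pair
$(\col X,\col\Lambda)$ has $\Delta^+(I)>0$ for every nonempty $I$. Indeed, $U$ then
grows linearly. Otherwise the Lipschitz function $U$ is bounded above along a
ray $t\one_I$, and $e^{-U}$ is not integrable. If $I^c$ indexes $p$ independent
rows of $X$, then $\Delta^+(I)=n-p-\gamma d$. So $\Y$ is empty when
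$n-p\le\gamma d$.

\begin{remark}
\label{rem:fixed}
For a fixed $y\in\Y$, the function $U$ is within a constant of a positively
homogeneous function that is at least a positive multiple of $\|s\|$. Moving
radially toward the origin shows that, for given $b$ and large $R$, all
$(R,b)$-stable points lie in $[0,R]^n$. Propositions~\ref{prop:gap}
and~\ref{prop:stable} then give \eqref{eq:ge}, with a rate that depends on $y$.
\end{remark}

We can now show that $(C1)$ and $(C2)$ are sufficient.

\begin{proposition}
\label{prop:suff}
Fix $X$. If $\gamma\ge1$ and $(C1)$ and $(C2)$ hold, then $\inf_{y\in\Y}\lambda>0$.
\end{proposition}

\begin{proof}
By monotonicity of both sides, $(C2)$ implies that
\begin{equation}
\label{eq:C2}
w_j>\lfloor\gamma k\rfloor+\lfloor\gamma l\rfloor
\quad\text{whenever } j\ge1,\ \ 0\le k,l\le d,\ \ k+l\le d+j .
\end{equation}
In particular $w_1\ge\lfloor\gamma d\rfloor+2$, and so $w_j>\gamma d+j$ for all
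$j\ge1$.

Suppose that the infimum is zero. Proposition~\ref{prop:stable} provides $b$ and,
for $R=1,2,\dots$, a response with $(R,b)$-stable points $s$ and $s'$ such that
$\|s-s'\|>2R$. Pass to a subsequence along which every $s_i$, $s_i'$ and
$s_i-s_i'$ converges in $[-\infty,\infty]$, and along which
$(E_s,F_s)\to(E,F)$ and $(E_{s'},F_{s'})\to(E',F')$. Let
\[
O=\{i:s_i\to\infty\},\qquad O'=\{i:s_i'\to\infty\},\qquad
J=\{i:s_i-s_i'\to\infty\}\subset O .
\]
After exchanging $s$ and $s'$ if necessary, $J$ is nonempty. By stability,
\eqref{eq:increment} and \eqref{eq:balanced}, the pair $(E,F)$ is balanced for $O$
and $(E',F')$ is balanced for $O'$.

\medskip\noindent\textbf{Part I: The rows outside $O$ have full rank.} If row $i$
has leverage one, then the $i$th unit vector lies in every $E_s$, hence in $E$,
and $\Delta^-(\{i\})=\alpha-1<0$. So $O$ contains no such row.

Let $j=p-\rank X_{O^c}$ and $Z_\infty=\lim\diag(e^{-s})$. The space $E$ contains
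$\col(Z_\infty^{1/2}X)$, which has dimension $p-j$ and vanishes on $O$. Thus
$\rk_E(O)\le j$. Also $\rk_F(O)-\rk_E(O)\le d$, so $\Delta^-(O)\ge0$ gives
$|O|\le\gamma d+\alpha j$. If $j\ge1$, this contradicts $|O|\ge w_j>\gamma d+j$.
Hence $j=0$, the space $E=\col(Z_\infty^{1/2}X)$ vanishes on $O$, and
\begin{equation}
\label{eq:count}
\rk_F(I)\le d\quad\text{and}\quad|I|\le\gamma\rk_F(I)\qquad\text{for all }I\subset O .
\end{equation}
The same statements hold for $E'$, $F'$ and $O'$.

\medskip\noindent\textbf{Part II: Linking the two limits.} Put $k=\rk_F(J)$. By
\eqref{eq:count}, $1\le k\le d$ and $|J|\le\gamma k$. We claim that
\begin{equation}
\label{eq:link}
\nul_{F'}(J)\ge k .
\end{equation}
Choose a $k$-dimensional subspace of $F$ on which $v\mapsto v_J$ is injective, and
project it orthogonally into $F_s$. For large $R$, this gives a $k$-dimensional
subspace of $F_s$ on which $\|v\|/\|v_J\|$ is bounded independently of $R$. The
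matrix $\diag(e^{(s-s')/2})$ maps $F_s$ onto $F_{s'}$. Its diagonal entries tend
to infinity on $J$ and stay bounded off $J$. Any limit point of the images of our
subspaces is therefore a $k$-dimensional subspace of $F'$ that vanishes off $J$.
This proves \eqref{eq:link}.

\medskip\noindent\textbf{Part III: Counting.} Let $D=O\cup O'$, and now let
$j=p-\rank X_{D^c}$. The description of $E'$ in Part I shows that
$\rk_{E'}(D^c)=p-j$.

Suppose that $j=0$. Then $\nul_{E'}(J)=0$. The inequality $\Delta^+(J)\ge0$ for
$(E',F')$, together with \eqref{eq:link}, gives $|J|\ge\gamma k$. Thus
$\gamma k=|J|$, contrary to $(C1)$.

Suppose that $j\ge1$, and set $J'=D\setminus J$. If $s_i\to\infty$ and $s_i-s_i'$
is bounded above, then $s_i'\to\infty$. Hence $J'\subset O'$. With
$l=\rk_{F'}(J')$, \eqref{eq:count} gives $l\le d$ and $|J'|\le\gamma l$. The
subspace $E'\subset F'$ vanishes on $J'$ and has rank $p-j$ on $D^c$, and
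$J^c=J'\cup D^c$. Therefore $\rk_{F'}(J^c)\ge l+p-j$, and \eqref{eq:link} yields
$k+l\le d+j$. But $D$ contains no row of leverage one, so
\[
w_j\le|D|=|J|+|J'|\le\lfloor\gamma k\rfloor+\lfloor\gamma l\rfloor ,
\]
contrary to \eqref{eq:C2}.
\end{proof}

For necessity we construct responses with two distant stable points. We use a
standard fact on maximal rank completions, whose proof is short.

\begin{lemma}
\label{lem:generic}
Fix conformable matrices $A_1,A_2,A_3$. For almost every $t\times k$ matrix $G$,
\[
\rank\begin{pmatrix}A_1&G\\A_2&A_3\end{pmatrix}
=\min\left\{\rank\begin{pmatrix}A_1\\A_2\end{pmatrix}+k,\ \ t+\rank(A_2:A_3)\right\}.
\]
\end{lemma}

\begin{proof}
Both terms are upper bounds. Take $G$ maximizing the rank, and suppose that
neither bound is attained. Then some right null vector is nonzero at a column $j$
of $G$, and some left null vector is nonzero at a row $i$ of $G$. Increasing
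$G_{ij}$ adds a rank one matrix whose column lies outside the column space and
whose row lies outside the row space. This raises the rank, a contradiction. The
maximal rank is attained off the zero set of a nonzero polynomial.
\end{proof}

\begin{lemma}
\label{lem:build}
Assume that $\gamma\ge1$ and $n-p>\gamma d$. Let $\rank X_{O^c}=p$ and
$1\le k\le d$. With rows indexed by $O^c$ and $O$, and column blocks of widths
$p$, $d-k$ and $k$, let
\[
\Lambda^\circ=\begin{pmatrix}X_{O^c}&B&G\\0&0&A\end{pmatrix}.
\]
Suppose that
\begin{enumerate}
\item[(a)] $|I|\le\gamma\rank A_I$ for all $I\subset O$;
\item[(b)] $|O^c\setminus T|\ge p-\rank X_T+\gamma e_T$ for all $T\subset O^c$,
where $e_T=\rank X_T+d-k-\rank(X_T:B_T)$.
\end{enumerate}
Then, for almost every $G$, the matrix $\Lambda^\circ$ has rank $p+d$, and the spans
$E$ of its first $p$ columns and $F$ of all its columns are balanced for $O$. If
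$k=d$, then (b) is automatic, and $\Delta^+(I)>0$ for every nonempty $I$.
\end{lemma}

\begin{proof}
Because $\rank X_{O^c}=p$, the inequality in (b) holds whenever $e_T=0$. This is
always the case if $k=d$.

Fix $I$, and put $T=O^c\setminus I$ and $T'=O\setminus I$. Define the nonnegative
integers
\[
f=p-\rank X_T,\qquad e=\rank X_T+d-\rank\Lambda^\circ_{I^c}.
\]
We claim that $|I|\ge f+\gamma e$. By Lemma~\ref{lem:generic},
$\rank\Lambda^\circ_{I^c}$ equals either $\rank(X_T:B_T)+k$ or $|T|+\rank A_{T'}$.
In the first case $e=e_T$, and the claim follows from (b). In the second case
$d-e=(|T|-\rank X_T)+\rank A_{T'}$. Then (a) and $\gamma\ge1$ give
$|I^c|=|T|+|T'|\le\rank X_T+\gamma(d-e)$, so that
\[
|I|\ge(n-p-\gamma d)+f+\gamma e>f+\gamma e .
\]

Taking $I=\emptyset$ shows that $\Lambda^\circ$ has full rank. It follows that
$\Delta^+(I)=|I|-\gamma e-\alpha f\ge0$. For nonempty $I$, this inequality is
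strict in the second case and also when $e=0$, which covers $k=d$. Finally, for
$I\subset O$ we have $\Delta^-(I)=\gamma\rank A_I-|I|\ge0$.
\end{proof}

With $O=\emptyset$ and $k=d$, Lemma~\ref{lem:build} shows that $\Y$ contains almost
every $y$ when $\gamma\ge1$ and $n-p>\gamma d$. When $\gamma<1$, \eqref{eq:grad}
shows that $\Y$ contains every $y$ with $\rank\Lambda=p+d$.

\begin{proposition}
\label{prop:nec}
Fix $X$, and assume that $\gamma\ge1$ and $n-p>\gamma d$. If $(C1)$ or $(C2)$ fails,
then $\inf_{y\in\Y}\lambda=0$.
\end{proposition}

\begin{proof}
We use responses $y^\epsilon=y^0+\epsilon G$ with $\epsilon\downarrow0$. The matrix
$y^0$ is chosen first, and then the $n\times d$ matrix $G$ is chosen outside a null
set. Let $s^\epsilon(O)=2\log(1/\epsilon)\one_O$. At this point, $Z^{1/2}$
multiplies the rows in $O$ by $\epsilon$ and leaves the others unchanged.

Suppose that $Z^{1/2}(X:y^\epsilon)$, after invertible column operations that fix
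the first $p$ columns, converges to a matrix $\Lambda^\circ$ as in
Lemma~\ref{lem:build}. We then call $O$ \emph{admissible}. In this case
$(E_s,F_s)\to(E,F)$ at $s=s^\epsilon(O)$. By \eqref{eq:increment} and
\eqref{eq:balanced}, there is $b$ such that, for each $R$, the point $s^\epsilon(O)$
is $(R,b)$-stable for all small $\epsilon$.

Since $\Y$ is dense and $U$ is continuous in $(s,y)$, a small perturbation moves
$y^\epsilon$ into $\Y$ at the cost of replacing $b$ by $b+1$. By
Proposition~\ref{prop:stable}, it therefore suffices to find two stable points for
$y^\epsilon$ that are more than $2R$ apart. In particular, two different admissible
sets suffice.

\medskip\noindent\textbf{Case I: $\gamma k$ is an integer for some $1\le k\le d$.}
As $\gamma k<n-p$, there is a set $O$ with $|O|=\gamma k$ and $\rank X_{O^c}=p$. Let
$y^0$ vanish off $O$, and choose the $|O|\times d$ matrix $A=y^0_O$ so that
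$\rank A_I=\min\{|I|,k\}$ for all $I\subset O$. Divide the response columns by
$\epsilon$. Lemma~\ref{lem:build}, with no block $B$, shows that $O$ is admissible.

Here $\Delta^-(O)=\gamma k-|O|=0$, so $\Psi_{E,F}(-t\one_O)$ is bounded in $t\ge0$ by
Lemma~\ref{lem:slopes}. Together with \eqref{eq:balanced}, this shows that
$s^\epsilon(O)-3R\one_O$ is also $(R,b')$-stable for small $\epsilon$, with $b'$ free
of $R$. The two points are $3R$ apart.

\medskip\noindent\textbf{Case II: $w_1\le\gamma d+1$.} Let $D$ be a set of rows
attaining $w_1$, and let $v\in\col X$ be a nonzero vector that vanishes off $D$. By
minimality, for each $i\in D$ we have $v_i\ne0$, and the set $O=D\setminus\{i\}$
satisfies $\rank X_{O^c}=p$.

Let $y^0$ vanish off $D$, and write $y^0_t$ for its $t$th row. Subtract $v\,y_i^0/v_i$
from the responses and divide them by $\epsilon$. The limit has the form in
Lemma~\ref{lem:build} with $k=d$, where $A$ has rows $y_t^0-(v_t/v_i)y_i^0$,
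$t\in O$. For almost every $y_D^0$, and every $i\in D$, we have
$\rank A_I=\min\{|I|,d\}$ for all $I\subset O$. Since $|O|\le\gamma d$, (a) holds.
Thus $D\setminus\{i\}$ is admissible for each $i\in D$, and $|D|\ge2$.

\medskip\noindent\textbf{Case III: $w_1>\gamma d+1$ and $(C2)$ fails.} Choose a pair
$(k,l)$ violating $(C2)$ with $j=k+l-d$ as small as possible. Note that
$1\le j\le\min\{k,l\}$. Let $D$ attain $w_j$, and split it into disjoint sets $J$ and
$J'$ with $|J|\le\gamma k$ and $|J'|\le\gamma l$. Both sets are smaller than $w_1$, so
deleting either one leaves $X$ of rank $p$. Since $|D|\ge w_1+j-1>\gamma d+j$,
\begin{equation}
\label{eq:sizes}
|J'|>\gamma(d-k)+j,\qquad |J|>\gamma(d-l)+j .
\end{equation}

As $w_{j+1}>w_j$, we have $\rank X_{D^c}=p-j$. Let the columns of the $n\times j$
matrix $N$ be a basis for the vectors in $\col X$ that vanish off $D$. Let $N^J$ be
$N$ with the rows outside $J$ set to zero. Take
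\[
y^0=(N^J:B':B),
\]
where $B'$ has $k-j=d-l$ columns and vanishes off $J$, while $B$ has $l-j=d-k$
columns and vanishes off $J'$. Their remaining entries are chosen outside a null
set. For $O=J$, divide the first $k$ response columns by $\epsilon$. The limit has
the form in Lemma~\ref{lem:build}, with $A=(N_J:B'_J)$ and middle block $B_{J^c}$.

To check (a), let $I\subset J$ be nonempty and put $i=\rank N_I$. By
Lemma~\ref{lem:generic}, $\rank A_I=\min\{|I|,i+k-j\}$, so it is enough to show that
$|I|\le\gamma(i+k-j)$. This is clear if $i=j$. If $i<j$, then a $(j-i)$-dimensional
subspace of $\col X$ vanishes off $D\setminus I$, so $|D|-|I|\ge w_{j-i}$. This forces
$i\ge1$. By the minimality of $j$, the pair $(k-i,l)$ satisfies the inequality in
$(C2)$. Hence
\[
|I|\le w_j-w_{j-i}\le\lfloor\gamma k\rfloor-\lfloor\gamma(k-i)\rfloor-1<\gamma i ,
\]
and (a) follows.

To check (b), let $T\subset J^c$ have $e_T\ge1$. The matrix $B$ is generic on
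$T\cap J'$ and zero on $T\setminus D$. Since $e_T\ge1$, the minimum in
Lemma~\ref{lem:generic} is the second term, so
\begin{align*}
\rank X_T+d-k-e_T&=|T\cap J'|+\rank X_{T\setminus D}\\
&\ge\big(|J'|-|J'\setminus T|\big)+\big(p-j-|D^c\setminus T|\big).
\end{align*}
Using $J^c=J'\cup D^c$, then \eqref{eq:sizes} and $e_T\le d-k$, we get
\[
|J^c\setminus T|\ge p-\rank X_T+e_T+\{|J'|-j-(d-k)\}\ge p-\rank X_T+\gamma e_T .
\]
So $J$ is admissible.

Subtracting $N$ from the first $j$ response columns turns $N^J$ into $-N^{J'}$. The
same argument, with $(J,k,B')$ and $(J',l,B)$ interchanged, shows that $J'$ is also
admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that $\gamma<1$, and let $\D$ consist of all data sets with proper
posteriors. By \eqref{eq:grad}, $\partial_iU\ge\delta$ for some $\delta>0$ free of $X$
and $y$. Thus $W\le\delta^{-n}$, and for $R>b/\delta$ every $(R,b)$-stable point lies in
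$[0,b/\delta]^n$. Propositions~\ref{prop:stable} and~\ref{prop:gap} give
\eqref{eq:ge} throughout $\D$, with a single $\rho$ and $M=C(1+V)^{1/2}$. As
$\kappa(y)\ge1$, statements (i)--(iii) all hold.

Now suppose that $\gamma\ge1$ and fix $X$. Clearly (ii) implies (i), and (i) implies
(iii) by Propositions~\ref{prop:gap} and~\ref{prop:nec}. Assume (iii).
Propositions~\ref{prop:suff} and~\ref{prop:gap} give \eqref{eq:ge} on $\Y$, with a
single $\rho$ and $M=CW^\eta(1+V)^{1/2}$. It remains to bound $W$.

Let $\mathcal{B}$ be the family of row bases of $\Lambda$. The Cauchy--Binet formula
gives
\[
\frac{|\Lambda^TZ\Lambda|}{|\Lambda^T\Lambda|}
=\sum_{S\in\mathcal{B}}\omega_S\prod_{i\in S}z_i,
\qquad 2^{-n}\kappa(y)^{-2}\le\omega_S\le1 .
\]
Let $W_{\mathcal{B}}$ be the integral defining $W$ with every $\omega_S$ replaced by
$1$. It depends on the data only through $X$ and $\mathcal{B}$, and
\[
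W_{\mathcal{B}}\le W\le2^{nq/2}\kappa(y)^qW_{\mathcal{B}} .
\]
The first inequality shows that $W_{\mathcal{B}}$ is finite for $y\in\Y$. Only finitely
many families $\mathcal{B}$ occur, so the second shows that $W/\kappa(y)^q$ is bounded
on $\Y$. Since $q\eta\le1$, (ii) follows.

Finally, for $\gamma\ge1$ consider the design with columns
$\one_{\{1,2\}},\one_{\{3\}},\dots,\one_{\{p+1\}}$. It has
$w_1=2\le\lfloor\gamma\rfloor+\lfloor\gamma d\rfloor$, so $(C2)$ fails. Hence no single
rate serves all designs.
\end{proof}

\section*{Appendix}

\begin{description}
\item[Matrix normal distribution.] For a $p\times d$ matrix $\mu$ and positive definite
matrices $\Omega$ and $\Sigma$ of orders $p$ and $d$, the law
$\mathrm{N}_{p,d}(\mu,\Omega,\Sigma)$ has density
\[
(2\pi)^{-pd/2}|\Omega|^{-d/2}|\Sigma|^{-p/2}
\exp\big[-\tfrac12\tr\{\Omega^{-1}(\beta-\mu)\Sigma^{-1}(\beta-\mu)^T\}\big]
\]
at $\beta\in\mathbb{R}^{p\times d}$.

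\item[Inverse Wishart distribution.] For $q>d-1$ and a positive definite matrix $\Theta$
of order $d$, the law $\mathrm{IW}_d(q,\Theta)$ has density
\[
c_{q,d}\,|\Theta|^{-q/2}|\Sigma|^{-(q+d+1)/2}
\exp\{-\tfrac12\tr(\Theta^{-1}\Sigma^{-1})\}
\]
at a positive definite $\Sigma$, where $c_{q,d}$ depends only on $q$ and $d$.
\end{description}

\begin{thebibliography}{99}

\bibitem[Bobkov(1999)]{bobkov1999}
Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave
probability measures. \emph{Ann. Probab.} \textbf{27}, 1903--1921.

\bibitem[de la Cruz and Humeniy(2026)]{ch2026}
de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the Gibbs sampler for
linear mixed models with heavy-tailed errors and random effects. arXiv:2612.02663.

\bibitem[Diaconis and Stroock(1991)]{ds1991}
Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov
chains. \emph{Ann. Appl. Probab.} \textbf{1}, 36--61.

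\bibitem[D\"umbgen and Tyler(2005)]{dt2005}
D\"umbgen, L. and Tyler, D.~E. (2005). On the breakdown properties of some
multivariate M-functionals. \emph{Scand. J. Statist.} \textbf{32}, 247--264.

\bibitem[Fern\'andez and Steel(1999)]{fs1999}
Fern\'andez, C. and Steel, M.~F.~J. (1999). Multivariate Student-$t$ regression
models: pitfalls and inference. \emph{Biometrika} \textbf{86}, 153--167.

\bibitem[Hamura(2024)]{hamura2024}
Hamura, Y. (2024). A short note on the efficiency of Markov chains for Bayesian linear
regression models with heavy-tailed errors. arXiv:2410.17070.

\bibitem[Hamura(2026)]{hamura2026}
Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-$t$ regression
models. arXiv:2606.05672.

\bibitem[Hobert et~al.(2018)]{hjkq2018}
Hobert, J.~P., Jung, Y.~J., Khare, K. and Qin, Q. (2018). Convergence analysis of MCMC
algorithms for Bayesian multivariate linear regression with non-Gaussian errors.
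\emph{Scand. J. Statist.} \textbf{45}, 513--533.

\bibitem[Kent and Tyler(1991)]{kt1991}
Kent, J.~T. and Tyler, D.~E. (1991). Redescending M-estimates of multivariate location
and scatter. \emph{Ann. Statist.} \textbf{19}, 2102--2119.

\bibitem[Li et~al.(2022)]{lqj2022}
Li, H., Qin, Q. and Jones, G.~L. (2022). Convergence analysis of data augmentation
algorithms for Bayesian robust multivariate linear regression with incomplete data.
arXiv:2212.01712.

\bibitem[Liu(1996)]{liu1996}
Liu, C. (1996). Bayesian robust multivariate linear regression with incomplete data.
\emph{J. Amer. Statist. Assoc.} \textbf{91}, 1219--1227.

\bibitem[Liu et~al.(1994)]{lwk1994}
Liu, J.~S., Wong, W.~H. and Kong, A. (1994). Covariance structure of the Gibbs sampler
with applications to the comparisons of estimators and augmentation schemes.
\emph{Biometrika} \textbf{81}, 27--40.

\bibitem[Mizera and M\"uller(1999)]{mm1999}
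Mizera, I. and M\"uller, C.~H. (1999). Breakdown points and variation exponents of
robust M-estimators in linear models. \emph{Ann. Statist.} \textbf{27}, 1164--1177.

\bibitem[Qin and Hobert(2015)]{qh2015}
Qin, Q. and Hobert, J.~P. (2015). On the data augmentation algorithm for Bayesian
multivariate linear regression with non-Gaussian errors. arXiv:1512.01734.

\bibitem[Qin and Hobert(2018)]{qh2018}
Qin, Q. and Hobert, J.~P. (2018). Trace-class Monte Carlo Markov chains for Bayesian
multivariate linear regression with non-Gaussian errors.
\emph{J. Multivariate Anal.} \textbf{166}, 335--345.

\bibitem[Roberts and Tweedie(2001)]{rt2001}
Roberts, G.~O. and Tweedie, R.~L. (2001). Geometric $L^2$ and $L^1$ convergence are
equivalent for reversible Markov chains. \emph{J. Appl. Probab.} \textbf{38A}, 37--41.

\bibitem[Roy and Hobert(2010)]{rh2010}
Roy, V. and Hobert, J.~P. (2010). On Monte Carlo methods for Bayesian multivariate
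regression models with heavy-tailed errors. \emph{J. Multivariate Anal.}
\textbf{101}, 1190--1202.

\bibitem[Wei(1991)]{wei1991}
Wei, V.~K. (1991). Generalized Hamming weights for linear codes.
\emph{IEEE Trans. Inform. Theory} \textbf{37}, 1412--1418.

\end{thebibliography}

\end{document}
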